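\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}

\title{An energy law for semi-implicit high-index saddle dynamics and completeness of its searches under a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the semi-implicit scheme of high-index saddle dynamics for an energy $E$ on a bounded component $\Omega$ of a sublevel set of $\Psi=\frac12\|\nabla E\|^2-\sigma E$. We assume that the number $\sigma$ uniformly separates the $k$th and $(k+1)$th Hessian eigenvalues on $\Omega$. The Hessian may be singular and its index may vary. We prove that the scheme dissipates $\Psi$ if the directional variables start near the lowest eigenspace and relax fast enough, and if the step size is below a threshold independent of the stiffness. When $\Omega$ contains finitely many stationary points, all nondegenerate, the usual searches along eigenvectors connect all of them. If there are several index-$k$ saddle points in $\Omega$, each is reached by a chain of searches from a stationary point of index $k-1$ or $k+1$ that does not depend on the step size. We verify the hypotheses for a class of semilinear elliptic problems, and for the one-dimensional Neumann Allen--Cahn equation with small diffusion $\kappa$ in a weakly heterogeneous medium. In the homogeneous medium the scheme converges to an index-$k$ saddle point from every well-separated $k$-layer pattern, with a step size independent of $\kappa$.
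\end{abstract}

\section{Introduction}
Saddle points of index one are the transition states of an energy, and those of higher Morse index organize the transition states into a hierarchy, the solution landscape \cite{YinPRL,YinSCM}. It is computed by high-index saddle dynamics (HiSD) \cite{YinSISC}, which extends the gentlest ascent dynamics \cite{EZ}. One perturbs a known stationary point along an eigenvector of the Hessian and runs HiSD with a larger index (upward search) or a smaller one (downward search). This procedure raises two questions. Does a discrete search end at the same point as the continuous one? And can the searches miss a saddle point?

The first question motivated Luo, Zhang, Zhang, Zhang and Zheng \cite{Luo}, who introduced a semi-implicit scheme and proved its first-order accuracy on finite time intervals; see also \cite{Z3,ZZZhu}. Their constants depend on the terminal time and on the stiffness. In their Allen--Cahn experiments, however, very large steps produced almost the same landscape as small ones. The available long-time results assume that the Hessian has exactly $k$ negative eigenvalues and is nonsingular along the trajectory \cite{LO,LZCZ,Shi}, or that the trajectory starts near a critical manifold \cite{LYZZ}. The global first-order methods of \cite{SZZ} also assume uniform nondegeneracy. A search starts at a point of the wrong index and must cross the set where the Hessian is singular, so these results do not describe it.

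For the second question, Su, Wang, Zhang, Zhao and Zheng \cite{iHiSD} proved that any two stationary points of a Morse--Smale energy with compact sublevel sets are joined by a sequence of trajectories of a modified dynamics, which begins as a gradient flow and crosses over to HiSD. They point out that completeness is unclear for HiSD itself. Some hypothesis is needed, since Levitt and Ortner \cite{LO} showed that the dynamics can cycle near an eigenvalue crossing.

We answer both questions, at the level of a given index $k$, for the unmodified scheme of \cite{Luo}. The hypothesis is that a fixed number $\sigma$, which need not be zero, lies in the gap between the $k$th and $(k+1)$th eigenvalues on a bounded component $\Omega$ of a sublevel set of
\begin{equation}\label{Psi}
\Psi(x)=\tfrac12\|\nabla E(x)\|^2-\sigma E(x).
\end{equation}
We also require accurate initial directions and a sufficiently large ratio of the relaxation parameters. The results are as follows.
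\begin{itemize}
\item[(a)] The scheme dissipates $\Psi$. Its step size restriction involves neither the terminal time, nor the norm of the linear part, nor a lower bound for the moduli of the Hessian eigenvalues (Theorem \ref{thm:law}).
\item[(b)] If the stationary points in $\Omega$ are finitely many and nondegenerate, the searches connect all of them. If several have index $k$, each of these is reached from a point of index $k\pm1$ that is the same for all admissible step sizes. In finite dimensions it is also the same for the continuous dynamics (Theorem \ref{thm:complete}).
\item[(c)] The hypotheses hold for the well-separated $k$-layer patterns of the Neumann Allen--Cahn equation on an interval, uniformly in the small diffusion coefficient and under any sufficiently weak measurable heterogeneity (Theorem \ref{thm:AC}). They also hold, on arbitrarily large sets, for a class of asymptotically linear elliptic problems (Theorem \ref{thm:ell}).
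\end{itemize}
To our knowledge, (b) is the first completeness theorem for the original HiSD. Its proof does not compare trajectories. The targets are read off from the sublevel sets of $\Psi$, which do not depend on the step size.

Several ingredients have predecessors. For $\sigma=0$ and exact eigenvectors, the decay of $\Psi$ is the argument of \cite{LO}. Functionals of the form \eqref{Psi} occur as functionalized Cahn--Hilliard energies \cite{GHPY}, and a related function is minimized directly in \cite{DWPH}. Our hypothesis resembles the gap condition for inertial manifolds \cite{FST}. The merging of sublevel sets is classical Morse theory \cite{Milnor}, which is also the tool of \cite{iHiSD}.

Section \ref{sec2} contains the setting and some linear estimates. We prove the energy law in Section \ref{sec3} and completeness in Section \ref{sec4}. The two applications are in Section \ref{sec5}, and Section \ref{sec6} discusses what remains open.

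\section{HiSD and the gap condition}\label{sec2}
Let $X$ be a real Hilbert space of finite or infinite dimension greater than $k\ge1$, with norm $\|\cdot\|$. We write $v^\top w=\ip vw$ and use $\|\cdot\|_F$ for the Hilbert--Schmidt norm. With $F=-\nabla E$ and $J=-\nabla^2E$, the HiSD of index $k$ is
\begin{equation}\label{hisd}
\left\{\begin{aligned}
\frac{dx}{dt}&=\beta\Big(I-2\sum_{j=1}^kv_jv_j^\top\Big)F(x),\\
\frac{dv_i}{dt}&=\gamma\Big(I-v_iv_i^\top-2\sum_{j=1}^{i-1}v_jv_j^\top\Big)J(x)v_i,\quad 1\le i\le k,
\end{aligned}\right.
\end{equation}
where $\beta,\gamma>0$.

\medskip\noindent\textbf{Assumption A.} $F(x)=-Ax+\mathcal N(x)$, where $A$ is self-adjoint with compact resolvent and $A\ge-\ell$ for some $\ell\ge1$. Let $D$ be the domain of $A$, with norm $\|x\|_D=\|x\|+\|Ax\|$, and let $X_1$ be its form domain, with norm $|x|^2=\ip{Ax}x+2\ell\|x\|^2$. The energy is $C^2$ on $X_1$, the map $\mathcal N:X_1\to X$ is $C^1$, and $B(x)=-\mathcal N'(x)$ extends to a self-adjoint operator on $X$ with
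\[
\|B(x)\|\le\ell,\qquad \|(B(x)-B(y))w\|\le\ell\,|x-y|\,|w|,\qquad x,y,w\in X_1 .
\]

No upper bound on $A$ is imposed, and Galerkin subspaces inherit the assumption with the same $\ell$. We put $g=-F$ and $H=-J=A+B$, and denote the eigenvalues of $H(x)$ by $\lambda_1(x)\le\lambda_2(x)\le\cdots$. We have $\|w\|\le|w|$ and
\begin{equation}\label{forms}
H\ge-2\ell,\qquad |w|^2-3\ell\|w\|^2\le\ip{Hw}w\le|w|^2,\qquad |\ip{Hu}w|\le4|u||w|.
\end{equation}

\noindent\textbf{Assumption B.} There are $\sigma\in[-\ell,\ell]$, $\delta\in(0,1]$, $c\in\mathbb R$ and a connected component $\Omega$ of $\{x\in D:\Psi(x)<c\}$, bounded in $D$, such that
\[
\lambda_k(x)\le\sigma-\delta,\qquad\lambda_{k+1}(x)\ge\sigma+\delta,\qquad x\in\Omega .
\]
We set $\Gamma=\sup_\Omega\|F\|$ and $\omega=c-\inf_\Omega\Psi$. In Sections \ref{sec2} and \ref{sec3}, $Q$ denotes a positive constant that depends only on $k,\ell,\delta$ and may change from line to line.

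\begin{remark}
If $\sigma>0$, the stationary points in $\Omega$ can have any index up to $k$, and the searches go upward. If $\sigma<0$, they have index at least $k$, and the searches go downward.
\end{remark}

\subsection{Semi-implicit scheme}
A \emph{frame} is an orthonormal family $V=[v_1,\dots,v_k]$ in $D$. Given $x_0$ and a frame $V_0$, the scheme of \cite{Luo} with step size $\tau$ is
\begin{equation}\label{scheme}
\left\{\begin{aligned}
x_n&=x_{n-1}+\tau\beta\big(I-2V_{n-1}V_{n-1}^\top\big)\big(-Ax_n+\mathcal N(x_{n-1})\big),\\
\tilde v_{i,n}&=v_{i,n-1}+\tau\gamma\Big(I-2\sum_{j<i}v_{j,n}v_{j,n}^\top\Big)J(x_n)\tilde v_{i,n}
-\tau\gamma\, v_{i,n-1}v_{i,n-1}^\top J(x_n)v_{i,n-1},\\
v_{i,n}&=Y_{i,n}^{-1}\Big(\tilde v_{i,n}-\sum_{j<i}\ip{\tilde v_{i,n}}{v_{j,n}}v_{j,n}\Big).
\end{aligned}\right.
\end{equation}
The last two lines are performed in turn for $i=1,\dots,k$, and $Y_{i,n}>0$ normalizes $v_{i,n}$.

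To see why $\Psi$ should decay, let $P=VV^\top$, $R=I-2P$ and $S=H(x)-\sigma$. For $w=p+q$ with $p=Pw$, the mixed terms cancel in
\begin{equation}\label{cancel}
\ip{Sw}{Rw}=\ip{Sq}q-\ip{Sp}p .
\end{equation}
Along a smooth solution of \eqref{hisd},
\begin{equation}\label{contlaw}
\frac{d}{dt}\Psi(x)=-\beta\ip{Sg}{Rg}.
\end{equation}
Thus $\Psi$ decays as long as $S$ is negative on the span of $V$ and positive on its complement. We must show that the scheme maintains this separation, and that neither of its two steps loses a factor $\|A\|$.

\subsection{Auxiliary estimates}
For $x\in\Omega$, let $\Pi(x)$ be the spectral projection onto the $k$ lowest eigenvalues of $H(x)$. We measure the error of a frame by
\[
\rho(x,V)=\tr\big(V^\top H(x)V\big)-\sum_{j=1}^k\lambda_j(x)\ge0 .
\]

\begin{lemma}\label{lem:frame}
Let $x\in\Omega$ and $\rho=\rho(x,V)$. Then $\rho\ge\delta\|P-\Pi(x)\|_F^2$. If $\rho\le\delta/4$, then for all $w\in D$,
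\begin{equation}\label{sep}
|Pw|^2\le4\ell\|w\|^2,\qquad \ip{Sw}{Rw}\ge\frac{|w|^2}{Q},\qquad \rho\le\frac1\delta\|(I-P)H(x)V\|_F^2 .
\end{equation}
\end{lemma}
\begin{proof}
Write $\Pi=\Pi(x)$. We have $S=|S|(I-2\Pi)$ with $|S|\ge\delta$, and $(P-\Pi)^2=(I-\Pi)P(I-\Pi)+\Pi(I-P)\Pi$. Therefore
\[
\rho=\tr(PS)-\tr(\Pi S)=\big\||S|^{1/2}(P-\Pi)\big\|_F^2,
\]
which gives the first claim. If $p=Pp$ is a unit vector, then $(I-\Pi)p=(P-\Pi)p$, so $\ip{Sp}p\le\rho-\delta(1-\rho/\delta)$. If $Pq=0$, then $\Pi q=-(P-\Pi)q$ and the same argument applies. For $\rho\le\delta/4$ we obtain
\begin{equation}\label{pq}
\ip{Sp}p\le-\tfrac\delta2\|p\|^2,\qquad \ip{Sq}q\ge\tfrac\delta2\|q\|^2 .
\end{equation}
By \eqref{forms}, $|w|^2\le\ip{Sw}w+4\ell\|w\|^2$. Hence $|p|^2\le4\ell\|p\|^2$ and $|q|^2\le Q\ip{Sq}q$. With \eqref{cancel} and \eqref{pq}, this proves the first two bounds in \eqref{sep}.

Let $K=(I-P)HV$ and $\hat S=V^\top SV$. For $w=Vz+q$, Young's inequality gives
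\[
\ip{Sw}w\ge z^\top\big(\hat S-\delta^{-1}K^\top K\big)z+\ip{(S-\delta)q}q .
\]
By \eqref{pq}, the first block is at most $-\delta/2$ and the second is at least $-\delta/2$. The min-max principle yields $\sum_{j\le k}(\lambda_j-\sigma)\ge\tr\hat S-\delta^{-1}\|K\|_F^2$, which is the last bound.
\end{proof}

\begin{lemma}\label{lem:move}
If $x,y\in\Omega$ and $\rho(x,V)\le\delta/4$, then
\[
\rho(y,V)\le\rho(x,V)+Q|x-y|\,\rho(y,V)^{1/2}.
\]
In particular, $\|\Pi(x)-\Pi(y)\|_F\le Q|x-y|$.
\end{lemma}
\begin{proof}
Let $\Pi=\Pi(y)$ and $G=B(y)-B(x)$. Ky Fan's principle gives $\sum_{j\le k}\lambda_j(y)\ge\sum_{j\le k}\lambda_j(x)+\tr(\Pi G)$. Since $P-\Pi=(P-\Pi)P+\Pi(P-\Pi)$,
\[
\rho(y,V)-\rho(x,V)\le\tr\big((P-\Pi)G\big)\le\|P-\Pi\|_F\big(\|GP\|_F+\|G\Pi\|_F\big).
\]
The last factor is at most $Q|x-y|$, by Assumption A and the first bound in \eqref{sep} for $P$ and for $\Pi$. Also $\|P-\Pi\|_F^2\le\rho(y,V)/\delta$. The second assertion follows by taking $P=\Pi(x)$.
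\end{proof}

\begin{lemma}\label{lem:solve}
Let $M=A$ or $M=H(x)$. Let $P$ be an orthogonal projection onto a finite-dimensional subspace of $D$ with $|Pw|\le b\|w\|$, and let $R=I-2P$. If $0<s\le(4b^2+6\ell)^{-1}$, then $I+sRM:D\to X$ is bijective and
\begin{equation}\label{coer}
\ip{(I+sRM)w}w\ge\tfrac12\|w\|^2+\tfrac s2|w|^2,\qquad w\in D.
\end{equation}
\end{lemma}
\begin{proof}
For $w=p+q\in X_1$ with $p=Pw$, we have in the sense of forms
\[
\ip{Mw}{Rw}=\ip{Mq}q-\ip{Mp}p\ge|q|^2-3\ell\|q\|^2-|p|^2\ge\tfrac12|w|^2-(2b^2+3\ell)\|w\|^2 .
\]
This gives \eqref{coer}. The Lax--Milgram theorem provides a unique weak solution $w\in X_1$ of $(I+sRM)w=f$. Since $R$ maps $X_1$ onto itself, $Mw=R(f-w)/s\in X$, so $w\in D$.
\end{proof}

\section{Discrete energy law}\label{sec3}
We treat the two steps of \eqref{scheme} separately, with $h=\tau\beta$ and $s=\tau\gamma$. For $x=x_{n-1}$, $g=g(x)$ and $R=I-2V_{n-1}V_{n-1}^\top$, the increment $d=x_n-x$ solves
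\begin{equation}\label{dstep}
(I+hRA)d=-hRg,\qquad\text{that is,}\qquad g=-h^{-1}Rd-Ad .
\end{equation}

\begin{lemma}\label{lem:x}
Let $x\in\Omega$ and $\rho(x,V)\le\delta/4$. If $h(1+\Gamma)\le1/Q$, then \eqref{dstep} has a unique solution, $\|d\|_D\le5\|g\|$, and for $0\le t\le1$,
\begin{equation}\label{xlaw}
\Psi(x+td)\le\Psi(x)-\frac tQ\Big(\frac{|d|^2}h+\|Ad\|^2+h\|g\|^2\Big).
\end{equation}
In particular, the segment $[x,x+d]$ lies in $\Omega$.
\end{lemma}
\begin{proof}
We may assume $h\le1$. Lemmas \ref{lem:frame} and \ref{lem:solve} give solvability and $\|d\|\le2h\|g\|$. Then \eqref{dstep} gives $\|Ad\|\le3\|g\|$.

Fix $t\in(0,1]$ and let $\bar B$ be the average of $B$ over $[x,x+td]$. We have
\[
g(x+td)=g+t(A+\bar B)d,\qquad E(x+td)=E(x)+t\ip gd+\tfrac{t^2}2\big(\ip{Ad}d+\zeta\big),
\]
with $|\zeta|\le\ell\|d\|^2$. Substituting \eqref{dstep} for $g$, we find
\begin{align*}
\frac{\Psi(x+td)-\Psi(x)}t={}&-\frac1h\ip{Rd}{(A+\bar B-\sigma)d}-\|Ad\|^2-\ip{Ad}{(\bar B-\sigma)d}\\
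&+\frac t2\Big(\|Ad+\bar Bd\|^2-\sigma\ip{Ad}d-\sigma\zeta\Big).
\end{align*}
The terms after the first one sum to at most
\[
-\tfrac12\|Ad\|^2+\tfrac72\ell\|Ad\|\|d\|+\ell^2\|d\|^2\le-\tfrac14\|Ad\|^2+14\ell^2\|d\|^2 .
\]
For the first term, \eqref{sep} and Assumption A give
\[
\ip{Rd}{(A+\bar B-\sigma)d}\ge\ip{Sd}{Rd}-\ell|d|^2\|d\|\ge\big(Q^{-1}-2\ell h\Gamma\big)|d|^2 .
\]
For small $h(1+\Gamma)$, the difference quotient is therefore at most $-|d|^2/(Qh)-\frac14\|Ad\|^2$. Finally, \eqref{dstep} implies $h\|g\|^2\le2|d|^2/h+2\|Ad\|^2$. This proves \eqref{xlaw}. The segment is a connected subset of $\{\Psi<c\}$ containing $x$, so it lies in $\Omega$.
\end{proof}

\begin{remark}
The term $-\|Ad\|^2$ comes from the implicit treatment of $A$. It is absent in the explicit scheme, where absorbing $\frac12\|Ad\|^2$ requires a step size that depends on $\|A\|$.
\end{remark}

\begin{lemma}\label{lem:v}
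Let $x\in\Omega$, and let $W$ be a frame with $\rho(x,W)\le\delta/4$. If $s\le1/Q$, the last two lines of \eqref{scheme}, with $x_n=x$ and $V_{n-1}=W$, define a unique frame $V$, and
\[
(1+s\delta/2)\,\rho(x,V)\le\rho(x,W).
\]
\end{lemma}
\begin{proof}
With $H=H(x)$ and $R_i=I-2\sum_{j<i}v_jv_j^\top$, the equations are
\begin{equation}\label{col}
(I+sR_iH)\tilde v_i=c_iw_i,\qquad c_i=1+s\ip{Hw_i}{w_i}.
\end{equation}
By \eqref{sep}, $|w_i|\le Q$. We first show by induction on $i$ that
\begin{equation}\label{rough}
|v_i|\le Q,\qquad\|\tilde v_i-w_i\|+\|v_i-w_i\|\le Q\sqrt s .
\end{equation}
Suppose this holds for the smaller indices. Lemma \ref{lem:solve} determines $\tilde v_i\in D$. For $z=\tilde v_i-w_i$, the bounds \eqref{coer} and \eqref{forms} give
\[
\tfrac12\|z\|^2+\tfrac s2|z|^2\le s\ip{Hw_i}{w_i}\ip{w_i}z-s\ip{Hw_i}{R_iz}\le Qs|z| .
\]
Hence $|z|\le Q$ and $\|z\|\le Q\sqrt s$. It follows that $\ip{\tilde v_i}{v_j}=O(\sqrt s)$ for $j<i$. The orthonormalization is thus well defined, and \eqref{rough} holds.

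Write $[\tilde v_1,\dots,\tilde v_k]=VT$, $C=\operatorname{diag}(c_i)$ and $P=VV^\top$. Decompose $W=VZ+U$ with $U=(I-P)W$. By \eqref{rough}, each of the $k\times k$ matrices $T,C,Z$ equals $I+O(\sqrt s)$. We apply $I-P$ to \eqref{col}. Since $(I-P)R_i=I-P$, the coupling with the orthonormalization drops out, and $K=(I-P)HV$ satisfies
\begin{equation}\label{KU}
sK=UCT^{-1}.
\end{equation}
With $\hat H=V^\top HV$, we have
\[
\rho(x,W)-\rho(x,V)=-\tr\big((I-ZZ^\top)\hat H\big)+2\tr\big(Z^\top K^\top U\big)+\tr\big(U^\top HU\big).
\]
The identity $Z^\top Z=I-U^\top U$ shows that $I-ZZ^\top$ is nonnegative with trace $\|U\|_F^2$. Since $\|\hat H\|\le Q$ and $H\ge-2\ell$, the first and third terms are at least $-Q\|U\|_F^2$. By \eqref{KU}, the second is at least $2s^{-1}(1-Q\sqrt s)\|U\|_F^2$. For small $s$ we conclude that
\[
\rho(x,W)-\rho(x,V)\ge s^{-1}\|U\|_F^2\ge\tfrac s2\|K\|_F^2 .
\]
In particular $\rho(x,V)\le\delta/4$, and the last bound in \eqref{sep} completes the proof.
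\end{proof}

\begin{theorem}\label{thm:law}
Under Assumptions A and B, there is $Q_*=Q_*(k,\ell,\delta)$ with the following property. Suppose that
\begin{equation}\label{adm}
\gamma\ge Q_*\omega\beta,\qquad Q_*\tau\gamma\le1,\qquad Q_*\tau\beta(1+\Gamma)\le1,
\end{equation}
and let $x_0\in\Omega$ and $\rho(x_0,V_0)\le\delta/16$. Then the scheme \eqref{scheme} is uniquely solvable for all $n$. The polygonal path through the $x_n$ stays in $\Omega\cap\{\Psi\le\Psi(x_0)\}$, and
\begin{equation}\label{law}
\Psi(x_n)+\frac{\tau\beta}Q\|F(x_{n-1})\|^2\le\Psi(x_{n-1}),\qquad\rho(x_n,V_n)\le\frac\delta8 .
\end{equation}
Moreover, $F(x_n)\to0$, $\rho(x_n,V_n)\to0$, and $\min_{j<n}\|F(x_j)\|^2\le Q\omega/(n\tau\beta)$. The sequence $(x_n)$ is precompact in $D$, and its limit points are stationary points in $\Omega$. If these are isolated, $x_n$ converges in $D$.
\end{theorem}
\begin{proof}
Write $\Psi_n=\Psi(x_n)$ and $\rho_n=\rho(x_n,V_n)$. Suppose $x_{n-1}\in\Omega$ and $\rho_{n-1}\le\delta/8$. Lemma \ref{lem:x} gives $x_n\in\Omega$ and the first inequality in \eqref{law}. Let $\rho'=\rho(x_n,V_{n-1})$. By Lemma \ref{lem:move}, Young's inequality and \eqref{xlaw},
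\begin{equation}\label{mid}
\Big(1-\frac{s\delta}4\Big)\rho'\le\rho_{n-1}+\frac{Q|d|^2}s\le\rho_{n-1}+Q_1\frac\beta\gamma(\Psi_{n-1}-\Psi_n),
\end{equation}
with a fixed $Q_1=Q_1(k,\ell,\delta)$. Define the total energy
\[
\mathcal E_n=\rho_n+Q_1\frac\beta\gamma\Big(\Psi_n-\inf_\Omega\Psi\Big).
\]
We take $Q_*\ge16Q_1/\delta$, so that $\mathcal E_0\le\delta/8$, and so large that $s\le1$ and Lemmas \ref{lem:x} and \ref{lem:v} apply.

Assume inductively that $\mathcal E_{n-1}\le\delta/8$. The right-hand side of \eqref{mid} is at most $\mathcal E_{n-1}$, so $\rho'\le\delta/6$. Lemma \ref{lem:v} then defines $V_n$, and
\[
\Big(1+\frac{s\delta}8\Big)\rho_n\le\Big(1-\frac{s\delta}4\Big)\Big(1+\frac{s\delta}2\Big)\rho_n\le\Big(1-\frac{s\delta}4\Big)\rho' .
\]
Together with \eqref{mid}, this gives $\mathcal E_n+\frac{s\delta}8\rho_n\le\mathcal E_{n-1}$ and closes the induction. Summation shows that $\sum\rho_n<\infty$ and $\sum\|F(x_n)\|^2\le Q\omega/(\tau\beta)$.

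Since $\Omega$ is bounded in $D$, every subsequence of $(x_n)$ has a further subsequence converging in $X_1$. Along it, $Ax_n=\mathcal N(x_n)-F(x_n)$ converges in $X$, so the convergence holds in $D$. The limit is stationary. It belongs to the closure of $\Omega$ and to $\{\Psi<c\}$, hence to $\Omega$. Finally, $\|x_n-x_{n-1}\|_D\le5\|F(x_{n-1})\|\to0$, so the set of limit points is connected.
\end{proof}

\begin{corollary}\label{cor:cont}
Let Assumptions A and B hold with $\dim X<\infty$. Suppose $\gamma\ge Q_*\omega\beta$, $x(0)\in\Omega$ and $\rho(x(0),V(0))\le\delta/16$. Then the solution of \eqref{hisd} stays in $\Omega$ and satisfies $\frac d{dt}\Psi\le-\beta\|F\|^2/Q$. If the stationary points in $\Omega$ are isolated, it converges to one of them.
\end{corollary}
\begin{proof}
In finite dimensions $F$ and $J$ are globally Lipschitz, so the scheme converges to the solution on bounded time intervals as $\tau\to0$ \cite[Section 4]{Luo}. Passing to the limit in Theorem \ref{thm:law} gives $x(t)\in\Omega$ and $\rho\le\delta/8$. The inequality now follows from \eqref{contlaw} and \eqref{sep}. The function $\|F(x(t))\|^2$ is integrable and uniformly continuous, so it tends to zero, and the connected limit set consists of stationary points in $\Omega$.
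\end{proof}

\section{Completeness of the searches}\label{sec4}
In this section we assume in addition:

\medskip\noindent\textbf{Assumption C.} The stationary points of $E$ in $\Omega$ are finitely many and nondegenerate.\medskip

Let $p\in\Omega$ be a stationary point of index $m$, and fix orthonormal eigenvectors $e_1,e_2,\dots$ of $H(p)$ in increasing order of the eigenvalues. Set
\[
\mu(p)=|m-k|,\qquad X_-(p)=\operatorname{span}\{e_j:\min(m,k)<j\le\max(m,k)\}.
\]
If $m\ne k$, a \emph{search} from $p$ is a run of \eqref{scheme} with
\[
x_0=p+\varepsilon e,\qquad V_0=[e_1,\dots,e_k],
\]
where $e=\pm e_j\in X_-(p)$. This is the usual upward search if $m<k$ and the usual downward search if $m>k$. If a search converges to a point whose index is not $k$, we start any search from that point, and so on. We call the resulting sequence a \emph{chain} of searches.

\begin{lemma}\label{lem:local}
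There are arbitrarily small open neighbourhoods $\mathcal B_p$ of $p$ in $D$ with the following property. The set $\mathcal B_p\cap\{\Psi<\Psi(p)\}$ contains $(p+X_-(p))\cap\mathcal B_p\setminus\{p\}$, and each of its points is joined within it to the latter set. In particular, it is empty if $\mu(p)=0$ and connected if $\mu(p)\ge2$. If $\mu(p)=1$, each of its points is joined within it to $p+\varepsilon e$ or $p-\varepsilon e$, where $e$ spans $X_-(p)$ and $\varepsilon$ is small.
\end{lemma}
\begin{proof}
At $p$, the numbers $\lambda_j(\lambda_j-\sigma)$ are nonzero, and they are negative exactly when $e_j\in X_-(p)$. Hence $\|w\|_p^2=\sum_j|\lambda_j(\lambda_j-\sigma)|\ip w{e_j}^2$ defines a Hilbert norm equivalent to $\|\cdot\|_D$. Write $w=w_-+w_+$ with $w_-\in X_-(p)$ and $w_+\perp X_-(p)$. Since $\Psi'(x)z=\ip{g(x)}{(H(x)-\sigma)z}$, Assumption A gives
\begin{align}
\Psi'(p+w)z&=\ip{w_+}{z_+}_p-\ip{w_-}{z_-}_p+O\big(\|w\|_p^2\|z\|_p\big),\label{d1}\\
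\Psi(p+w)-\Psi(p)&=\tfrac12\big(\|w_+\|_p^2-\|w_-\|_p^2\big)+O\big(\|w\|_p^3\big).\label{d0}
\end{align}
Let $\mathcal B_p$ be a small ball in this norm, and let $p+w\in\mathcal B_p$. By \eqref{d0}, $\Psi(p+w)<\Psi(p)$ implies $w_-\neq0$. Conversely, this inequality holds whenever $w\ne0$ and $\|w_+\|_p\le\frac12\|w_-\|_p$. By \eqref{d1}, shrinking $w_+$ decreases $\Psi$ as long as $\|w_+\|_p\ge\frac12\|w_-\|_p$. So if $\Psi(p+w)<\Psi(p)$, the same is true on the segment from $p+w$ to $p+w_-$.
\end{proof}

Let $t_1<\dots<t_N$ be the values of $\Psi$ at the stationary points in $\Omega$. Put $t_{N+1}=c$ and $\Omega_j=\Omega\cap\{\Psi<t_j\}$. Then $\Omega_{N+1}=\Omega$, and $\Omega_1$ is empty by Theorem \ref{thm:law}. If $\Psi(p)=t_j$ and $\mu(p)=1$, the components of $\Omega_j$ containing $p+\varepsilon e$ and $p-\varepsilon e$ for small $\varepsilon$ are called the \emph{sides} of $p$. They may coincide.

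\begin{lemma}\label{lem:merge}
Let $1\le j\le N$.
\begin{itemize}
\item[(i)] An index-$k$ saddle point at level $t_j$ is the only stationary point in its component of $\Omega_{j+1}$.
\item[(ii)] Suppose two stationary points of $\Omega_j$ lie in the same component of $\Omega_{j+1}$. Then their components in $\Omega_j$ are the ends of a finite sequence of components, in which any two consecutive members are the sides of a point $p$ with $\Psi(p)=t_j$ and $\mu(p)=1$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $h$ as in Lemma \ref{lem:x}. Define $\Theta(x)=x+d(x)$ on $\Omega$ by \eqref{dstep} with $R=R(x)=I-2\Pi(x)$. We have
\[
(R(y)+hA)(d(y)-d(x))=-h(g(y)-g(x))-(R(y)-R(x))d(x).
\]
The bound $\|d\|_D\le5\|g\|$ holds for any right-hand side $g\in X$ in \eqref{dstep}. Together with Lemma \ref{lem:move}, it shows that $\Theta$ is continuous in $D$. The map $\Theta$ fixes the stationary points. By \eqref{xlaw} and the last part of the proof of Theorem \ref{thm:law}, each of its orbits converges to one of them.

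For the stationary points $p$ at level $t_j$, choose disjoint sets $\mathcal B_p\subset\Omega_{j+1}$ as in Lemma \ref{lem:local}, so small that $\|x-p\|_D\le C\|F(x)\|$ on $\mathcal B_p$ for some $C$. For $\eta>0$ put
\[
U_p=\mathcal B_p\cap\{\Psi<t_j+\eta\},\qquad O=\Omega_j\cup\bigcup_pU_p .
\]
If $x\in\mathcal B_p$ and $\Theta(x)\notin\mathcal B_p$, then $\|\Theta(x)-p\|_D\le(C+5)\|F(x)\|$ bounds $\|F(x)\|$ from below. By \eqref{xlaw}, $\Psi$ then drops by a fixed positive amount. For smaller $\eta$ we thus have $\Theta(O)\subset O$.

The open set $O$ contains all stationary points of $\Omega_{j+1}$. Therefore the open sets $\Theta^{-n}(O)$ increase and cover $\Omega_{j+1}$. By compactness, an iterate of $\Theta$ maps any path in $\Omega_{j+1}$ between two stationary points to a path in $O$ with the same ends.

The components of $\Omega_j$ and the sets $U_p$ form an open cover of this new path. Its ends are hence linked by a finite sequence of these sets in which consecutive members are distinct and intersect. Components and sets $U_p$ must alternate in the sequence. By Lemma \ref{lem:local}, $U_p$ meets no component if $\mu(p)=0$, only the sides of $p$ if $\mu(p)=1$, and exactly one component if $\mu(p)\ge2$. Both assertions follow.
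\end{proof}

\begin{theorem}\label{thm:complete}
Under Assumptions A, B and C, there is $\varepsilon_0>0$ such that the following statements hold for all $0<\varepsilon\le\varepsilon_0$ and all $\tau,\beta,\gamma$ satisfying \eqref{adm}.
\begin{itemize}
\item[(i)] Every search converges to a stationary point in $\Omega$. Every chain ends, after finitely many searches, at an index-$k$ saddle point.
\item[(ii)] Suppose $\Omega$ contains at least two index-$k$ saddle points. For each of them, say $q$, there are a stationary point $p\in\Omega$ of index $k-1$ or $k+1$ and a direction $e$ such that every chain starting from $p+\varepsilon e$ ends at $q$. The pair $(p,e)$ does not depend on $\varepsilon,\tau,\beta,\gamma$.
\item[(iii)] The undirected graph whose vertices are the stationary points in $\Omega$, and whose edges join the origin of each search to its limit, is connected.
\end{itemize}
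If $\dim X<\infty$ and $\gamma\ge Q_*\omega\beta$, the same statements hold for the dynamics \eqref{hisd}, with the same pairs $(p,e)$.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:local} and \ref{lem:move}, we can choose $\varepsilon_0$ so that for every search $p+\varepsilon e\in\Omega$, $\Psi(p+\varepsilon e)<\Psi(p)$ and $\rho(p+\varepsilon e,V_0)\le\delta/16$ whenever $0<\varepsilon\le\varepsilon_0$.

Let $\Psi(p)=t_j$, and let $\mathcal C$ be the component of $\Omega_j$ containing $p+\varepsilon e$. It does not depend on $\varepsilon$. By Theorem \ref{thm:law}, the search converges to a stationary point $p'$ with $\Psi(p')\le\Psi(p+\varepsilon e)<t_j$, and its polygonal path stays in $\mathcal C$. Hence $p'\in\mathcal C$. Searches from $p'$ also start in $\mathcal C$. The level decreases with each search, so
\begin{equation}\label{trap}
\text{every chain starting from $p+\varepsilon e$ ends at an index-$k$ saddle point in $\mathcal C$.}
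\end{equation}
This proves (i).

For (ii), let $j$ be the smallest integer such that $q$ shares a component of $\Omega_{j+1}$ with another index-$k$ saddle point $q'$. It exists because $\Omega_{N+1}$ is connected. By Lemma \ref{lem:merge}(i), both points lie in $\Omega_j$. By minimality, $q$ is the only index-$k$ saddle point in its component $\mathcal C$ of $\Omega_j$. Lemma \ref{lem:merge}(ii) shows that $\mathcal C$ is a side of some $p$ with $\mu(p)=1$. Choose $e$ with $p+\varepsilon e\in\mathcal C$ and apply \eqref{trap}. This construction involves only $E$, $\sigma$ and $\Omega$.

For (iii), we show by induction on $j$ that the stationary points in one component of $\Omega_j$ are connected in the graph. This is vacuous for $j=1$. Consider a component of $\Omega_{j+1}$. If it contains an index-$k$ saddle point at level $t_j$, it contains no other stationary point. Otherwise each of its stationary points at level $t_j$ has an edge to a stationary point of $\Omega_j$ in the same component. A point with $\mu(p)=1$ has an edge into each of its sides. Lemma \ref{lem:merge}(ii) and the induction hypothesis complete the step.

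For the dynamics \eqref{hisd}, we replace Theorem \ref{thm:law} by Corollary \ref{cor:cont}.
\end{proof}

\begin{remark}
The limit of an individual search may depend on $\tau$ when its component $\mathcal C$ contains several stationary points. By \eqref{trap}, the component in which it ends does not. Part (ii) says that the chains with a step-independent target already reach all index-$k$ saddle points in $\Omega$.
\end{remark}

\section{Applications}\label{sec5}
\subsection{Layered patterns of the Allen--Cahn equation}
Consider the force $\kappa u_{xx}+a(u-u^3)$ on $(0,1)$ with Neumann conditions, where $a$ is measurable and $\frac12\le a\le2$. The change of variable $y=x/\sqrt\kappa$ leaves the scheme unchanged, up to the normalization of the frames. It leads to the interval $(0,\Lambda)$ with $\Lambda=\kappa^{-1/2}\ge1$, and to
\[
E_a(u)=\int_0^\Lambda\tfrac12u'^2+aW(u)\,dy,\qquad F_a(u)=u''-aW'(u).
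\]
Here $W(u)=\frac14(1-u^2)^2$ for $|u|\le2$, continued by its quadratic Taylor polynomials at $\pm2$. All iterates below satisfy $|u|\le2$, so this continuation does not alter the scheme.

We take $X=L^2$ and $A=-\partial_y^2$, so that $D$ consists of the $H^2$ functions satisfying the Neumann conditions. Since $|W''|\le11$, $|W'''|\le12$ and $\|u\|_\infty\le\sqrt2\|u\|_{H^1}$, Assumption A holds with $\ell=40$. In this subsection $Q$ depends only on $k$.

The kink $\theta(y)=\tanh(y/\sqrt2)$ has energy $c_0=2\sqrt2/3$. Fix a smooth even cutoff $\chi$ that equals one on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Put
\[
\theta_r(y)=\chi(y/r)\theta(y)+(1-\chi(y/r))\operatorname{sgn}y .
\]
For $0<\xi_1<\dots<\xi_k<\Lambda$, let $r(\xi)$ be the least distance between two of the points $0,\xi_1,\dots,\xi_k,\Lambda$. Define
\[
U_\xi(y)=\prod_{j=1}^k\theta_{r(\xi)}(y-\xi_j),\qquad
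\mathcal T_r=\big\{u\in D:\ \|u-U_\xi\|_{H^2}<1/r\text{ for some $\xi$ with }r(\xi)\ge r\big\}.
\]
The set $\mathcal T_r$ is open, and it is nonempty and connected for $\Lambda\ge(k+1)r$. It consists of $k$-layer patterns whose layers may sit anywhere, subject to a separation of $r\sqrt\kappa$ in the original variable. The next two lemmas concern $a\equiv1$.

\begin{lemma}\label{lem:tube}
As $r\to\infty$, uniformly in $\Lambda$ and $u\in\mathcal T_r$,
\[
\|F_1(u)\|\to0,\qquad E_1(u)\to kc_0,\qquad\lambda_k(u)\le o(1),\qquad\lambda_{k+1}(u)\ge\tfrac32-o(1).
\]
For large $r$, each $u\in\mathcal T_r$ has exactly $k$ zeros and satisfies
\begin{equation}\label{EDI}
E_1(u)\le kc_0+2\|F_1(u)\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The first two limits follow from the exponential convergence of $\theta$ at infinity. The functions $\theta_{r(\xi)}'(\cdot-\xi_j)$ have disjoint supports, and their Rayleigh quotients tend to zero. Hence $\lambda_k\le o(1)$.

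On the line, the P\"oschl--Teller operator $-\partial_y^2+3\theta^2-1$ has kernel spanned by $\theta'$, and the rest of its spectrum lies in $[\frac32,\infty)$. Choose $\chi_0,\dots,\chi_k$ with $\sum\chi_j^2=1$ and $|\chi_j'|\le Q/r$. For $j\ge1$, let $\chi_j$ be one within distance $r/4$ of $\xi_j$ and zero beyond distance $r/2$. Then
\[
\ip{Hw}w=\sum_{j=0}^k\ip{H\chi_jw}{\chi_jw}-\sum_{j=0}^k\|\chi_j'w\|^2 .
\]
The potential $W''(u)$ equals $2+o(1)$ on the support of $\chi_0$, and $3\theta(\cdot-\xi_j)^2-1+o(1)$ on that of $\chi_j$. So $\ip{Hw}w\ge(\frac32-o(1))\|w\|^2$ under the $k$ constraints $\chi_jw\perp\theta'(\cdot-\xi_j)$. This bounds $\lambda_{k+1}$.

Since $u$ is $C^1$-close to $U_\xi$, it has exactly $k$ zeros $z_j=\xi_j+o(1)$. Let
\[
\bar u=\operatorname{sgn}(u)\,\theta\big(\operatorname{dist}(\cdot,\{z_1,\dots,z_k\})\big),\qquad w=\bar u-u .
\]
Then $\bar u\in H^1$, $w(z_j)=0$ and $\|w\|_\infty=o(1)$. The zeros and the midpoints between them divide $(0,\Lambda)$ into $2k$ intervals. Each can be identified with some $(0,l)$ on which $|\bar u|=\theta$ and $w(0)=0$. In particular, $E_1(\bar u)\le kc_0$.

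With $\psi=\sqrt\theta$, integrate the identity
\[
w'^2=\psi^2\big((w/\psi)'\big)^2+(\psi'w^2/\psi)'-(\psi''/\psi)w^2
\]
over $(0,l)$. The boundary term vanishes at $0$ and is nonnegative at $l$. Also $-\psi''/\psi=\frac12(1-\theta^2)+(1-\theta^2)^2/(8\theta^2)$. Therefore
\[
\int_0^lw'^2+(3\theta^2-1)w^2\ge\int_0^l\Big(\frac{21}8\theta^2+\frac1{8\theta^2}-\frac34\Big)w^2\ge\frac13\int_0^lw^2 .
\]
For large $r$, the second derivative of $E_1(u+tw)$ is thus at least $\frac14\|w\|^2$ for $0\le t\le1$. Taylor's formula gives
\[
kc_0\ge E_1(\bar u)\ge E_1(u)-\|F_1(u)\|\|w\|+\tfrac18\|w\|^2\ge E_1(u)-2\|F_1(u)\|^2.\qedhere
\]
\end{proof}

Inequality \eqref{EDI} is a version of the energy--dissipation relation of Otto and Reznikoff \cite{OR}. The next lemma is a compactness statement of a familiar type, and we include its proof.

\begin{lemma}\label{lem:compact}
For every $r>0$ there are $\epsilon(r)>0$ and $\Lambda(r)$ with the following property. If $\Lambda\ge\Lambda(r)$, $\|F_1(u)\|\le\epsilon(r)$ and $|E_1(u)-kc_0|\le c_0/2$, then $u\in\mathcal T_r\cup(-\mathcal T_r)$.
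\end{lemma}
\begin{proof}
Suppose $u_n$ are counterexamples with $\Lambda_n\to\infty$ and $\|F_1(u_n)\|\to0$. Extend them to the line by even reflections. The energy bound gives a uniform $L^\infty$ bound, and the force bound then gives an $H^2$ bound on unit intervals. Every sequence of translates therefore has a subsequence converging in $C^1_{\rm loc}$ to a finite-energy solution of $u''=W'(u)$. By the first integral, the limit is $\pm1$ or a translate of $\pm\theta$. Translates centred at bounded distance from an endpoint have a limit with an axis of even symmetry, which must be constant.

Consequently, the zeros of $u_n$ are simple for large $n$, and their distances from each other and from the endpoints tend to infinity. Each zero carries energy at least $c_0-o(1)$. Along a subsequence, their number is thus a constant $m\le k$. Let $U_n$ be the $m$-layer pattern with the same zeros and signs, with $U_n=\pm1$ if $m=0$. Centring the translates at a maximum point of $|w_n|$, where $w_n=u_n-U_n$, shows that $\|w_n\|_\infty\to0$. Furthermore,
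\[
-w_n''+b_nw_n=F_1(U_n)-F_1(u_n)\to0\ \text{ in }L^2,\qquad b_n=\int_0^1W''(U_n+tw_n)\,dt .
\]
The $b_n$ are uniformly bounded, and $b_n\ge1$ outside a set of bounded measure. Testing with $w_n$ gives $\|w_n\|_{H^1}\to0$, and the equation then gives $\|w_n\|_{H^2}\to0$. Hence $E_1(u_n)\to mc_0$, which forces $m=k$. So $\pm u_n\in\mathcal T_r$ for large $n$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:AC}
Let $k\ge1$ and $\nu>0$. There are $r,\eta,\kappa_0,\tau_0>0$, depending only on $k$ and $\nu$, such that the following holds for $\kappa\le\kappa_0$ and every measurable $a$ with $|a-1|\le\eta$. Assumption B is satisfied with $\sigma=\frac18$, $\delta=\frac1{16}$ and a set $\Omega$ with these properties.
\begin{itemize}
\item[(i)] $\Omega$ contains $\mathcal T_r$, and every stationary solution with $u(\Lambda)>0$ and $|E_a(u)-kc_0|\le c_0/4$. Each $u\in\Omega$ has exactly $k$ zeros and satisfies $|u|\le2$.
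\item[(ii)] Condition \eqref{adm} holds whenever $\gamma\ge\nu\beta$ and $\tau\max(\beta,\gamma)\le\tau_0$. For such parameters Theorem \ref{thm:law} applies on $\Omega$, and so does Theorem \ref{thm:complete} under Assumption C.
\item[(iii)] Let $a\equiv1$ and let the parameters be as in (ii). For every $u_0\in\Omega$ and every frame with $\rho(u_0,V_0)\le\delta/16$, the scheme converges in $H^2$ to the unique stationary solution with $k$ zeros and $u(\Lambda)>0$. This solution has index $k$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:tube}, fix $r_1$ such that every $u\in\pm\mathcal T_{r_1}$ has $k$ zeros and satisfies \eqref{EDI} and
\[
\lambda_k\le\tfrac1{32},\qquad\lambda_{k+1}\ge1,\qquad|E_1-kc_0|\le\tfrac{c_0}4,\qquad|u|\le2,\qquad\pm u(\Lambda)>0 .
\]
Choose $0<\epsilon\le\min\{\epsilon(r_1),\frac12\}$ with $Q_*\epsilon^2\le\nu$, and assume $\Lambda\ge\Lambda(r_1)$. Put
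\[
\mathcal Z=\{u\in D:\|F_1(u)\|<\epsilon,\ |E_1(u)-kc_0|<c_0/2\},\qquad\widetilde\Psi_a=\tfrac12\|F_a\|^2-\tfrac18(E_a-kc_0).
\]
The functional $\widetilde\Psi_a$ differs from $\Psi$ by a constant. By Lemma \ref{lem:compact}, $\overline{\mathcal Z}\subset\mathcal T_{r_1}\cup(-\mathcal T_{r_1})$. Hence $\|F_1\|=\epsilon$ on $\partial\mathcal Z$. Moreover, \eqref{EDI} gives $\widetilde\Psi_1\ge\frac14\|F_1\|^2$ on $\overline{\mathcal Z}$.

By Lemma \ref{lem:tube}, choose $r\ge r_1$ such that $\mathcal T_r\subset\mathcal Z$ and $\widetilde\Psi_1<\epsilon^2/16$ on $\mathcal T_r$. Choose $\kappa_0$ so that $\Lambda\ge\max\{\Lambda(r_1),\Lambda(r),(k+1)r\}$.

Since $W'^2\le QW$, we have $\|F_a-F_1\|+|E_a-E_1|\le Q\eta$ wherever $E_1\le(k+1)c_0$. The two Hessians differ by at most $11\eta$ in norm. We take $\eta$ so small that $11\eta\le\frac1{32}$, and that on $\overline{\mathcal Z}$ we have $|\widetilde\Psi_a-\widetilde\Psi_1|<\epsilon^2/16$ and $\|F_a\|\le1$.

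Let $\Omega$ be the component of $\{\widetilde\Psi_a<\epsilon^2/8\}$ containing $\mathcal T_r$. On $\partial\mathcal Z$ we have $\widetilde\Psi_a>3\epsilon^2/16$, so $\Omega\subset\mathcal Z$. By connectedness, $\Omega\subset\mathcal T_{r_1}$. Thus $\Omega$ is bounded in $D$ and Assumption B holds, with $\Gamma\le1$ and $\omega\le\epsilon^2$. This gives (ii) with $\tau_0=1/(2Q_*)$.

Now let $F_a(u)=0$, $u(\Lambda)>0$ and $|E_a(u)-kc_0|\le c_0/4$. After decreasing $\eta$, we have $|E_1(u)-kc_0|\le c_0/2$ and $\|F_1(u)\|\le Q\eta\le\epsilon(r)$. Lemma \ref{lem:compact} gives $u\in\mathcal T_r$, which proves (i).

For $a\equiv1$ and $\Lambda>k\pi$, the Neumann problem has exactly two solutions with $k$ zeros. They differ by a sign and are nondegenerate. This is the classical consequence of the strict monotonicity of the period function \cite{CI,Henry}. So $\Omega$ contains at most one stationary point, and Theorem \ref{thm:law} gives convergence to it. Its index is $k$ by Theorem \ref{thm:complete}(i).
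\end{proof}

\begin{remark}
At the limit in (iii), the $k$ negative eigenvalues are exponentially small in $\kappa^{-1/2}$ \cite{CP}. The convergence radii of \cite{LZCZ,Shi} are at most proportional to the smallest modulus of an eigenvalue, so they are exponentially small too. In contrast, the layers of $u_0\in\mathcal T_r$ may be at distance of order one, in the variable $x$, from their final positions. The ratio $\beta=\gamma$ used in \cite{Luo} is allowed. For nonconstant $a$ the medium can pin the layers \cite{Nak}, and the assertion of Theorem \ref{thm:complete} takes the place of uniqueness.
\end{remark}

\subsection{Asymptotically linear elliptic problems}
Let $\mathcal D\subset\mathbb R^d$ be a bounded domain with $d\le4$, and let $\alpha_1\le\alpha_2\le\cdots$ be the Dirichlet eigenvalues of $A=-\Delta$. Consider $F(u)=\Delta u+f(y,u)$ in $X=L^2(\mathcal D)$, where $f$ is measurable in $y$ and $\partial_uf$ is Lipschitz in $u$, uniformly in $y$.

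\begin{theorem}\label{thm:ell}
Suppose that $m_1\le\partial_uf\le m_2$ with $m_2-m_1<\alpha_{k+1}-\alpha_k$, and that $f(y,u)-mu$ is bounded for some $m\in(\alpha_k,\alpha_{k+1})$. Then Assumption A holds, and every bounded subset of $D$ lies in a set $\Omega$ that satisfies Assumption B and contains all solutions of $F(u)=0$. Hence Theorem \ref{thm:law} applies to any initial state in $D$, provided the initial frame is accurate, $\gamma/\beta$ is large and $\tau$ is small, depending on a bound for that state. If all solutions are nondegenerate, Theorem \ref{thm:complete} applies to the whole solution set.
\end{theorem}
\begin{proof}
Assumption A follows from the embedding $H_0^1\subset L^4$. Everywhere we have $\lambda_k\le\alpha_k-m_1<\alpha_{k+1}-m_2\le\lambda_{k+1}$. Let $\sigma$ be the midpoint of the two middle numbers, and enlarge $\ell$ if necessary.

Since $m_1\le m\le m_2$, both $0$ and $\sigma$ lie in $(\alpha_k-m,\alpha_{k+1}-m)$. Therefore $(\alpha_j-m)(\alpha_j-m-\sigma)>0$ for all $j$, and
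\[
\Psi(u)=\tfrac12\ip{(A-m)u}{(A-m-\sigma)u}+O(1+\|u\|_D)
\]
is coercive on $D$. The solutions satisfy $(A-m)u=f-mu$, so they form a compact subset of $D$. In particular, they are finitely many if they are nondegenerate. Take a ball containing them and the given bounded set, and take $c$ above the supremum of $\Psi$ on this ball. The component of $\{\Psi<c\}$ containing the ball is the required $\Omega$.
\end{proof}

The derivative $\partial_uf$ may cross eigenvalues of $A$ in this theorem, so solutions of different indices are allowed. On an interval $\alpha_{k+1}-\alpha_k\to\infty$, and the condition on $m_2-m_1$ becomes weaker as the index grows.

\section{Concluding remarks}\label{sec6}
Under a spectral gap at a fixed level, the semi-implicit scheme of HiSD has a Lyapunov function that does not depend on the step size. Its sublevel sets determine where the searches end. This gives a reason, different from trajectory accuracy, why different step sizes can find the same saddle points.

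The results have definite limits. Completeness is proved for one index at a time. All index-$k$ saddle points in $\Omega$ are found from the stationary points of neighbouring index, but the latter must be supplied, and the graph in Theorem \ref{thm:complete}(iii) is connected only as an undirected graph. For the Allen--Cahn equation we treat Neumann conditions and a fixed number of layers, without spatial discretization. The nucleation of layers and the periodic odd-index searches of \cite{Luo} are not covered, and we have not estimated $\tau_0$ numerically. It would be interesting to join the energy laws for different $k$ across the regions in which the number of layers changes.

\begin{thebibliography}{99}\small
\bibitem{CP} J. Carr and R. L. Pego, Metastable patterns in solutions of $u_t=\epsilon^2u_{xx}-f(u)$, Comm. Pure Appl. Math. 42 (1989), 523--576.
\bibitem{CI} N. Chafee and E. F. Infante, A bifurcation problem for a nonlinear partial differential equation of parabolic type, Applicable Anal. 4 (1974), 17--37.
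\bibitem{DWPH} J. Duncan, Q. Wu, K. Promislow and G. Henkelman, Biased gradient squared descent saddle point finding method, J. Chem. Phys. 140 (2014), 194102.
\bibitem{EZ} W. E and X. Zhou, The gentlest ascent dynamics, Nonlinearity 24 (2011), 1831--1842.
\bibitem{FST} C. Foias, G. R. Sell and R. Temam, Inertial manifolds for nonlinear evolutionary equations, J. Differential Equations 73 (1988), 309--353.
\bibitem{GHPY} N. Gavish, G. Hayrapetyan, K. Promislow and L. Yang, Curvature driven flow of bi-layer interfaces, Physica D 240 (2011), 675--693.
\bibitem{Henry} D. Henry, Geometric Theory of Semilinear Parabolic Equations, Lecture Notes in Math. 840, Springer, 1981.
\bibitem{LO} A. Levitt and C. Ortner, Convergence and cycling in walker-type saddle search algorithms, SIAM J. Numer. Anal. 55 (2017), 2204--2227.
\bibitem{LYZZ} T. Luo, J. Yin, L. Zhang and S. Zhang, Convergence of high-index saddle dynamics for degenerate saddle points on critical manifolds, arXiv:2602.01883.
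\bibitem{Luo} Y. Luo, L. Zhang, P. Zhang, Z. Zhang and X. Zheng, Semi-implicit method of high-index saddle dynamics and application to construct solution landscape, arXiv:2310.04643.
\bibitem{LZCZ} Y. Luo, X. Zheng, X. Cheng and L. Zhang, Convergence analysis of discrete high-index saddle dynamics, SIAM J. Numer. Anal. 60 (2022), 2731--2750.
\bibitem{Milnor} J. Milnor, Morse Theory, Princeton University Press, 1963.
\bibitem{Nak} K. Nakashima, Multi-layered stationary solutions for a spatially inhomogeneous Allen--Cahn equation, J. Differential Equations 191 (2003), 234--276.
\bibitem{OR} F. Otto and M. G. Reznikoff, Slow motion of gradient flows, J. Differential Equations 237 (2007), 372--420.
\bibitem{Shi} B. Shi, L. Zhang, X. Zheng and S. Zhu, Asymptotic stability of high-index saddle dynamics, arXiv:2611.09049.
\bibitem{iHiSD} H. Su, H. Wang, L. Zhang, J. Zhao and X. Zheng, Improved high-index saddle dynamics for finding saddle points and solution landscape, arXiv:2502.03694.
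\bibitem{SZZ} H. Su, L. Zhang and J. Zhao, First-order optimization under uniform nondegeneracy: geometry, computation, and information, arXiv:2609.06946.
\bibitem{YinPRL} J. Yin, Y. Wang, J. Z. Y. Chen, P. Zhang and L. Zhang, Construction of a pathway map on a complicated energy landscape, Phys. Rev. Lett. 124 (2020), 090601.
\bibitem{YinSCM} J. Yin, B. Yu and L. Zhang, Searching the solution landscape by generalized high-index saddle dynamics, Sci. China Math. 64 (2021), 1801--1816.
\bibitem{YinSISC} J. Yin, L. Zhang and P. Zhang, High-index optimization-based shrinking dimer method for finding high-index saddle points, SIAM J. Sci. Comput. 41 (2019), A3576--A3595.
\bibitem{Z3} L. Zhang, P. Zhang and X. Zheng, Error estimates for Euler discretization of high-index saddle dynamics, SIAM J. Numer. Anal. 60 (2022), 2925--2944.
\bibitem{ZZZhu} L. Zhang, X. Zheng and S. Zhu, Numerical analysis of spatiotemporal high-index saddle dynamics for finding multiple solutions of semilinear elliptic problems, arXiv:2601.08188.
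\end{thebibliography}

\end{document}
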